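\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\ty}{\tilde{y}}
\newcommand{\Ef}{E_{\mathrm{f}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\ELE}{E_{\mathrm{LE}}}
\newcommand{\Czf}{C_{0\mathrm{f}}}
\newcommand{\Pmax}{P_{\max}^{(n)}}

\begin{document}

\title{A Linear-Time Feedback Coding Scheme with the Optimal Error Exponent for Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known fixed-length feedback schemes for general discrete memoryless channels either fall short of the optimal error exponent or come without a useful bound on the running time. This paper gives a deterministic scheme that attains the feedback reliability function of every discrete memoryless channel, at every limiting rate strictly between zero and the capacity, under the maximal error criterion. Encoding and decoding take $O(n)$ operations on $O(\log n)$-bit words in the worst case. This replaces the exponent of the $O(n\log n)$ scheme of Li and El Gamal by the best possible one, and answers their question about meeting the sphere packing bound exactly. The scheme turns any one sufficiently long feedback code, stored as a table, into linear-time codes of all large lengths with nearly the same rate and exponent. The table depends on the channel and the rate, and the result is asymptotic in the block length.
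\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{oiseless} feedback leaves the capacity of a discrete memoryless channel (DMC) unchanged~\cite{shannon}, but it can make codes both simpler and more reliable. Horstein's scheme~\cite{horstein} and its generalization, posterior matching~\cite{sf}, illustrate the first benefit. The second was studied for fixed-length codes by Berlekamp~\cite{berlekamp}, Zigangirov~\cite{zigangirov}, D'yachkov~\cite{dyachkov}, Burnashev~\cite{burnashev88}, and Nakibo\u{g}lu and Zheng~\cite{nz}, mainly for binary-input and symmetric channels. The sphere packing bound remains valid with feedback, as Nakibo\u{g}lu~\cite{nakiboglu} proved by completing a sketch of Augustin. Very recently, Zong~\cite{zong} characterized the optimal exponent, or \emph{reliability function}, of every DMC with feedback. In general the answer is a limit of values of deterministic games. Zong also showed that the optimal exponents converge and agree for the average and maximal error criteria. The main theorems of~\cite{zong} put no bound on the time needed to encode or decode.

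For variable-length codes the two benefits are known to be compatible: Ooi and Wornell~\cite{ow} attain the optimal exponent with linear complexity. For fixed-length codes, which are our subject, Li and El Gamal~\cite{le} gave a scheme for all DMCs with $O(n\log n)$ complexity. It uses shared randomness, and the proved exponent agrees with the sphere packing bound to second order at the capacity. They asked whether the scheme can be modified to meet that bound exactly above some rate.

In this paper we show that low complexity costs nothing in the error exponent. For every DMC and every limiting rate strictly between zero and the capacity, we give a fixed-length scheme which (i) attains the feedback reliability function, and in particular the sphere packing bound above the critical rate, (ii) is deterministic and gives this guarantee for every message, and (iii) uses $O(n)$ word operations in the worst case. The scheme reads a short table that depends on the channel, the rate and $n$. For rational transition probabilities and rate, it can compute the table within the same time bound. We know of no earlier scheme proved to attain the reliability function of every DMC in near-linear time. Our proof needs no formula for that function and does not depend on~\cite{zong}. It lets a long code imitate an arbitrary short one.

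Several ingredients come from earlier work. Repeatedly compressing the past inputs given the outputs is due to Weldon~\cite{weldon} and Ahlswede~\cite{ahlswede}. It underlies~\cite{ow}, and Joshi et al.~\cite{joshi} use it for polynomial-time list decoding against adversarial errors. We combine it with the frequent-items algorithm of Misra and Gries~\cite{mg}. Steering a process along a simulated one is the control with a guide of Krasovskii and Subbotin~\cite{ks}, and our quadratic potentials are those of Blackwell's approachability argument~\cite{blackwell}. Varying a tilting parameter between subblocks goes back to Augustin (see~\cite{nakiboglu}), and the converse in~\cite[Lemma~3.2]{zong} selects it by a quadratic potential. The distinction between large groups of messages and a few individual competitors is also the basis of the game in~\cite{zong}.

Section~\ref{sec:scheme} presents the scheme. Section~\ref{sec:error} states the main theorem, compares it with the bound of~\cite{le}, and proves it from lemmas established in the appendices. Section~\ref{sec:complexity} bounds the running time.

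\smallskip
\noindent{\bf Remark 1}: Rates are in nats, and $[a:b]=\{a,\dots,b\}$. The channel $p(y|x)$ has finite alphabets $\mathcal X,\mathcal Y$, capacity $C$, and zero-error feedback capacity $\Czf$. Zero transition probabilities are allowed, and we put $0^s=0$ for \emph{every} real $s$. We fix an integer $\lambda\ge\max\{2,|\mathcal X|,|\mathcal Y|\}$ such that every nonzero $p(y|x)$ is at least $e^{-\lambda}$. The symbols $\hat H$ and $\hat I$ denote entropy and mutual information computed from a joint type. We use the following facts about sequences of length $\ell$~\cite[Ch.~2]{ck}. There are at most $(\ell+1)^{\lambda^2}$ joint types. The class $\mathcal T_P$ of an input type $P$ satisfies $(\ell+1)^{-\lambda}e^{\ell H(P)}\le|\mathcal T_P|\le e^{\ell H(P)}$. At most $e^{\ell\hat H(X|Y)}$ sequences $x^\ell$ have a given joint type with a given $y^\ell$, and likewise with the roles of $x^\ell$ and $y^\ell$ exchanged.

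\section{Guided Feedback Coding Scheme}\label{sec:scheme}

We first recall the result to be improved. The scheme of~\cite{le} places estimates of the posterior probabilities of the messages on a circle, rotates the circle at random, and cuts it according to an input pmf $p(x)$. Let
\[
\phi(\rho)=\sum_{x,y}p(x)\,p(y|x)^{1-\rho}\,p(y)^{\rho}.
\]
For a channel with distinct rows and $R<I(X;Y)$, Theorem~1 of~\cite{le} bounds the exponent from below by
\begin{equation}\label{eq:LE}
\ELE(R)=\sup_{\rho>0}\bigl\{-\rho R-\ln\max(\phi(\rho),\Psi)\bigr\},
\end{equation}
where $\Psi<1$ depends on the channel and the input pmf. The term $\phi$ is that of a threshold test on the information density, which in general loses against the random coding exponent. At low rates one must also decide how to separate the few leading messages, and no simple rule for this is known to be optimal on all channels.

We copy the rule from a good code of fixed length $k$, called the \emph{guide}. The $n$ channel uses are cut into $k$ phases. After each phase, both terminals select one of the symbols received in that phase and feed it to the guide as its next output. At first the transmitted message imitates a large set of guide messages, by sending blocks whose type matches the inputs of that set. Each block shortens the description of the message by about the empirical mutual information of the block. When the description is used up, the message appears on a list of bounded size known to both terminals. It is then paired with a single guide message, its \emph{proxy}, and repeats the proxy's input throughout each remaining phase. The decoder declares the message whose proxy is chosen by the guide's decoder.

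For the formal description, fix an integer $q\ge2$, which controls the accuracy, and put
\[
J=q^3,\qquad \ell=q^2,\qquad \beta=\lambda\ell,\qquad L=q2^{\beta},\qquad
\mathcal S=\{i/q:\ i\in[-\lambda q^3:\lambda q^3]\}.
\]
The guide is a deterministic feedback code of length $k=JT$. It has message set $\mathcal G$ of size $e^{k\tilde R}$, decoder $\hat g(\ty^k)$, and average error probability at most $e^{-k\tilde E}$, where $\tilde E$ is a real number. We write $a_t(g)$ for its input at time $t$ given the message $g$ and the past outputs $\ty^{t-1}$, and
\[
v_t(g)=\prod_{\tau\le t}p(\ty_\tau|a_\tau(g))
\]
for the likelihood of $g$.

The long code carries $\mu$ bits in $n=kN$ channel uses, where $N$ is a multiple of $\ell$. Time is divided into $J$ \emph{epochs}, each epoch into $T$ \emph{phases} of $N$ uses, and each phase into \emph{blocks} of $\ell$ uses. The elements of $\mathcal S$ are called \emph{tilts}. A \emph{label} of epoch $j$ is a sequence $\sigma\in\mathcal S^j$, and a \emph{slot} of epoch $j$ is a pair $(\sigma,i)\in\mathcal S^j\times[1:L]$. There are at most $JL|\mathcal S|^J$ slots in all. Every choice left open below is made by a fixed deterministic rule.

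\smallskip
\noindent\emph{Guide sets and input types.} Each label $\sigma$ of epoch $j$ receives, at the end of that epoch, a set $G_\sigma\subseteq\mathcal G$ on which $v_{jT}$ is constant and positive. For the empty label, $G_\emptyset=\mathcal G$. Let $\sigma=(\sigma',s)$ with $s\in\mathcal S$. For $t\in[(j-1)T:jT]$ put
\[
Z_t=\sum_{g\in G_{\sigma'}}v_t(g)^s,
\]
and for each phase $t$ of epoch $j$ put
\[
\pi_t(x)=\frac1{Z_{t-1}}\sum_{g\in G_{\sigma'}:\ a_t(g)=x}v_{t-1}(g)^s .
\]
If $Z_{t-1}=0$, take $\pi_t$ uniform. Choose an input type $P_{t,\sigma}$ of length $\ell$ with
\begin{equation}\label{eq:round}
P_{t,\sigma}(x)\le(1+\lambda/\ell)\,\pi_t(x)\quad\text{for all }x .
\end{equation}
It exists because $\sum_x\lfloor(\ell+\lambda)\pi_t(x)\rfloor\ge\ell$. At the end of the epoch, group the members of $G_{\sigma'}$ by the value of $v_{jT}$, and let $G_\sigma$ be the group that contributes most to $Z_{jT}$. If $Z_{jT}=0$, let $G_\sigma$ be empty.

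\smallskip
\noindent\emph{Proxies.} At the end of epoch $j$, go through the slots $(\sigma,i)$ of that epoch in order. Assign to each one, as its proxy, a member of $G_\sigma$ that is not yet the proxy of any slot, if there is such a member.

\smallskip
\noindent\emph{Guide outputs.} The \emph{context} $\kappa_t$ of phase $t$ consists of its epoch number $j$, the types $P_{t,\sigma}$ for all $\sigma\in\mathcal S^j$, and one entry for each slot. The entry is $a_t(g)$ if the slot already has a proxy $g$, and is blank otherwise. The context is a function of $\ty^{t-1}$. It ranges over a set of at most $K$ values, where $K$ depends only on $q$ and $\lambda$.

Let $Q_t$ be the type of the $N$ symbols received in phase $t$. Define the vector $\Delta_t$ by
\[
\Delta_t(\kappa,y)=\sum_{\tau\le t:\ \kappa_\tau=\kappa}\bigl(\mathbf 1\{\ty_\tau=y\}-Q_\tau(y)\bigr).
\]
Define also
\[
\varepsilon(\ty^k)=\sum_{g\ne\hat g(\ty^k)}v_k(g),\qquad
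U(\ty^t)=\sum_{\ty_{t+1},\dots,\ty_k}\Bigl(e^{k(\tilde E-\tilde R)}\varepsilon(\ty^k)+|\mathcal Y|^{-k}\Bigr).
\]
After phase $t$, the terminals choose $\ty_t$ among the symbols with $Q_t(\ty_t)>0$ so that
\begin{equation}\label{eq:Phi}
\Phi_t=\ln U(\ty^t)+k^{-1/2}\|\Delta_t\|_2^2
\end{equation}
is within $k^{-1/2}$ of its minimum over these symbols.

\smallskip
\noindent\emph{Stacks.} A \emph{stack} $z$ is an infinite binary string with finitely many ones, whose first bit is its top. Its height $|z|$ is the position of its last one, or $0$ if there is none. A stack is \emph{low} if $|z|\le\beta$, so there are $2^\beta$ low stacks.

For each input type $P$, let $\beta_P=\lfloor\log_2|\mathcal T_P|\rfloor\le\beta$, and fix an injection $c_P:\{0,1\}^{\beta_P}\to\mathcal T_P$. The \emph{description} of $x^\ell$ given $y^\ell$ consists of two fields. The first is their joint type, written in $\lceil\lambda^2\log_2(\ell+1)\rceil$ bits. The second is the index of $x^\ell$ among the sequences having that joint type with $y^\ell$, written in exactly $\lceil\ell\hat H(X|Y)/\ln2\rceil$ bits.

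The map $F_{P,y^\ell}$ removes the top $\beta_P$ bits of a stack, converts them to $x^\ell$ by $c_P$, and puts the description of $x^\ell$ given $y^\ell$ on top. For fixed $y^\ell$ the descriptions form a prefix code. Hence $F_{P,y^\ell}$ is one-to-one, and it is undone by changing a bounded number of bits at the top.

\smallskip
\noindent\emph{Lists.} During epoch $j$, both terminals keep a list for every $\sigma\in\mathcal S^j$. A list consists of distinct stacks with positive counters, and is empty when the epoch begins. For each block, with phase $t$ and received sequence $y^\ell$, it is updated in three steps.
\begin{enumerate}
\item Add one to the counter of every low stack, inserting the stack with counter $1$ if it is absent.
\item If there are now more than $L$ entries, subtract one from every counter and delete the entries whose counter is zero.
\item Replace every stack $z$ on the list by $F_{P_{t,\sigma},y^\ell}(z)$, keeping its counter.
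\end{enumerate}
A subtraction in step 2 deletes all new entries, so at most $L$ entries remain after each block. At the end of the epoch, the $i$th stack on the list is saved in slot $(\sigma,i)$.

\smallskip
\noindent\emph{Encoder.} The encoder starts with the empty label $\sigma_0$ and with the stack formed by the $\mu$ message bits, a one, and zeros. If its label in epoch $j$ is $\sigma_j$, define
\[
A_j=\frac1n\sum_{i\le jTN}\ln p(y_i|x_i),\qquad
\tilde A_j=\frac1k\ln v_{jT}(g)\quad(g\in G_{\sigma_j}),
\]
with $A_0=\tilde A_0=0$. At the start of epoch $j$, it chooses $s_j\in\mathcal S$ with
\begin{equation}\label{eq:tilt}
\bigl|s_j-q^2(A_{j-1}-\tilde A_{j-1})\bigr|\le1/q
\end{equation}
and sets $\sigma_j=(\sigma_{j-1},s_j)$. In each block of phase $t$, with $P=P_{t,\sigma_j}$, it transmits the image under $c_P$ of the top $\beta_P$ bits of its stack. It then applies $F_{P,y^\ell}$ to the stack.

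If at the end of epoch $j$ its stack equals the one saved in a slot $(\sigma_j,i)$, we say that the message is \emph{listed}. From then on the encoder uses neither stack nor labels. It sends $a_t(g)$ throughout each later phase $t$, where $g$ is the proxy of that slot. If an instruction cannot be carried out, the encoder sends a fixed symbol for the remaining time. We will see that this has probability zero.

\smallskip
\noindent\emph{Decoder.} Suppose that $\hat g(\ty^k)$ is the proxy of a slot $(\sigma,i)$ of epoch $j$ in which a stack is saved. The decoder undoes the maps $F$ of epochs $j,j-1,\dots,1$ on this stack, using the prefixes of $\sigma$ as labels, and outputs the top $\mu$ bits. If there is no such slot, or if some map cannot be undone, it outputs a fixed message.

\smallskip
The three main ingredients serve the following purposes.

\noindent 1) The first term of~\eqref{eq:Phi} leads the guide to outputs on which it makes few errors. The second term makes the selected outputs a fair sample of the received ones in every context.

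\noindent 2) The tilt couples the message to its guide set. If the message has the larger normalized log-likelihood, then~\eqref{eq:tilt} favors the guide messages whose likelihood is doing best, and the set catches up. The set shrinks in the process, but by little more than the information that the message has accumulated.

\noindent 3) The decoder does not know the encoder's label, so it keeps a list for each label. The number of labels, slots and contexts depends on neither $T$ nor $n$. Independence of $T$ makes the sampling accurate and leaves enough proxies. Independence of $n$ gives linear running time.

\section{Analysis of the Probability of Error}\label{sec:error}

The benchmark is the best exponent of feedback codes of unrestricted complexity.

\begin{defn}\label{def:rel}
The reliability function $\Ef(R)\in[0,\infty]$ is the supremum of $\limsup_i(-n_i^{-1}\ln P_{e,i})$ over all sequences of fixed-length feedback codes with lengths $n_i\to\infty$, average error probabilities $P_{e,i}$, and rates whose lower limit is at least $R$.
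\end{defn}

Shared randomness can be fixed without increasing the average error probability. So we may assume that these codes are deterministic, and $\Ef(R)$ is at least the exponent of the scheme of~\cite{le}. Write $\Pmax$ for the largest error probability of a message in a code of length $n$. Our main result is the following.

\begin{thm}\label{thm:main}
For any DMC and any $0<R<C$, there are deterministic feedback codes, one for each length $n$, whose rates tend to $R$ and for which
\[
\lim_{n\to\infty}-\frac1n\ln\Pmax=\Ef(R).
\]
Given a table of $O(\log n)$ bits that depends only on the channel, $R$ and $n$, the encoder and the decoder each perform $O(n)$ operations in the worst case on a random access machine with $O(\log n)$-bit words. If $R\ne\Czf$, the codes can be chosen to have at least $e^{nR}$ messages.
\end{thm}

The exception in the last sentence cannot be removed, whatever the complexity. The five-cycle channel in~\cite[Sec.~1]{zong} has $\Ef(\Czf)=\infty$, while its optimal exponent with $\lceil e^{n\Czf}\rceil$ messages is finite.

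Theorem~\ref{thm:main} follows from a nonasymptotic bound that holds for an arbitrary guide.

\begin{thm}\label{thm:lift}
For every $q\ge2$ there is a $T_0$, depending only on $q$ and $\lambda$, with the following property. If $T\ge T_0$ and the rate $R=(\mu\ln2)/n$ satisfies $R\le\tilde R-7\lambda^2/q$, then the scheme of Section~\ref{sec:scheme} has
\[
\Pmax\le\exp\Bigl(-n\bigl(\tilde E-(\tilde R-R)-5\lambda^2/q\bigr)\Bigr).
\]
\end{thm}

To compare Theorem~\ref{thm:main} with~\eqref{eq:LE}, let
\[
E_0(\rho)=\max_{p(x)}\ -\ln\sum_y\Bigl(\sum_xp(x)p(y|x)^{1/(1+\rho)}\Bigr)^{1+\rho}.
\]
The sphere packing exponent $\Esp(R)$ and the random coding exponent $\Er(R)$ are the suprema of $E_0(\rho)-\rho R$ over $\rho\ge0$ and over $0\le\rho\le1$, respectively. The critical rate $R_{\mathrm{cr}}$ is the least rate above which they agree.

\begin{cor}\label{cor:compare}
For any DMC, the linear-time codes of Theorem~\ref{thm:main} have exponent exactly $\Esp(R)$ when $R_{\mathrm{cr}}<R<C$. If all transition probabilities are positive, their exponent is strictly larger than $\ELE(R)$ for every input pmf and every $0<R<C$.
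\end{cor}

Appendix~\ref{app:cor} contains the proof.

\smallskip
\noindent{\bf Example} (Binary Symmetric Channel): Let the crossover probability be $0.1$. At $R_{\mathrm{cr}}\approx0.131$, our exponent is $\Esp\approx0.092$, whereas~\eqref{eq:LE} is below $0.052$. With the value $\Psi\approx0.8948$ computed in~\cite{le}, the bound~\eqref{eq:LE} never exceeds $0.112$. As $R\to0$, our exponent tends to the zero-rate feedback exponent~\cite{berlekamp,zigangirov,burnashev22}
\[
-\ln\bigl(0.1^{1/3}\,0.9^{2/3}+0.1^{2/3}\,0.9^{1/3}\bigr)\approx0.445 .
\]

\subsection{Proof of Theorem~\ref{thm:lift}}

The idea is to show that an error is possible only if the joint types of the blocks are far from the channel law. This part of the proof is deterministic and rests on three lemmas. The first locates the time at which the message is listed. The second describes the guide outputs. The third shows that the guide set stays large and has the same normalized log-likelihood as the message, up to a small error. One application of the Markov inequality then gives the theorem.

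Choose $T_0$ so that for all $T\ge T_0$, with $k=JT$,
\begin{equation}\label{eq:T0}
\frac{4\lambda^3q^2\sqrt K}{k^{1/4}}\le\frac1{2qJ},\qquad
\frac{\lambda^2\ln(T+1)}{k}\le\frac1{2qJ},\qquad
e^{k/q}\ge JL|\mathcal S|^J .
\end{equation}
Fix a message and a received sequence $y^n$ that has positive probability under it. Let $j^*$ be the epoch at whose end the message is listed, with $j^*=J$ if it is never listed. We use $A_j$ for all $j\le J$, and $\sigma_j,\tilde A_j$ for $j\le j^*$. With $\hat I_b$ the empirical mutual information of block $b$, define
\[
I_j=\frac\ell n\sum_{b\text{ in epochs }1,\dots,j}\hat I_b,\qquad
r_j=\frac1k\ln|G_{\sigma_j}|,\qquad
\bar H=\frac1k\sum_{t=1}^kH(Q_t).
\]
Note that $0\le I_j-I_{j-1}\le\lambda/J$.

\begin{lem}[listing time]\label{lem:list}
We have $I_{j^*}\le R+4\lambda^2/q$. If the message is listed, then also $I_{j^*}\ge R-\lambda/q$.
\end{lem}

\begin{lem}[guide outputs]\label{lem:out}
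We have
\begin{equation}\label{eq:mass}
\frac1k\ln\varepsilon(\ty^k)\le\tilde R-\tilde E-\bar H+\frac1q .
\end{equation}
Moreover, simultaneously for all functions $f(\kappa,y)$ with $|f|\le2\lambda^2q^2$,
\begin{equation}\label{eq:sample}
\frac1k\Bigl|\sum_{t=1}^k\Bigl(f(\kappa_t,\ty_t)-\sum_yQ_t(y)f(\kappa_t,y)\Bigr)\Bigr|\le\frac1{2qJ}.
\end{equation}
\end{lem}

\begin{lem}[guide sets]\label{lem:sets}
For every $j\in[1:j^*]$, a tilt satisfying~\eqref{eq:tilt} exists, the set $G_{\sigma_j}$ is nonempty, and
\[
r_j\ge\tilde R-I_j-2\lambda^2/q,\qquad |A_j-\tilde A_j|\le2\lambda/q .
\]
\end{lem}

These lemmas are proved in Appendices~\ref{app:list}, \ref{app:out} and~\ref{app:sets}.

By Lemmas~\ref{lem:list} and~\ref{lem:sets},
\[
r_{j^*}\ge\tilde R-R-6\lambda^2/q\ge1/q .
\]
By~\eqref{eq:T0}, the size of $G_{\sigma_{j^*}}$ is therefore at least the total number of slots, and in particular at least two. So if the message is listed, its slot has a proxy $g$. If in addition $\hat g(\ty^k)=g$, the decoder undoes exactly the maps that the encoder applied, and it is correct. Two kinds of error remain.

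\smallskip
\noindent\emph{Case 1: The message is never listed.} All but at most one of the members of $G_{\sigma_J}$ differ from $\hat g(\ty^k)$. Thus $\varepsilon(\ty^k)\ge\frac12e^{k(r_J+\tilde A_J)}$. Lemma~\ref{lem:sets}, together with $\tilde R\ge R$ and $k\ge q$, gives
\begin{equation}\label{eq:lower}
\frac1k\ln\varepsilon(\ty^k)\ge R-I_J+A_J-\frac{2\lambda^2+2\lambda+1}{q}.
\end{equation}

\noindent\emph{Case 2: The message is listed, and its proxy $g$ differs from $\hat g(\ty^k)$.} Let $f(\kappa,y)=\ln p(y|a)$ if the entry of $\kappa$ for the slot of the message is a symbol $a$ with $p(y|a)>0$, and let $f(\kappa,y)=0$ otherwise. This entry is blank for $t\le j^*T$. In a later phase the input is constantly $a_t(g)$, so $p(y|a_t(g))>0$ whenever $Q_t(y)>0$, and in particular for $y=\ty_t$. Since $g\in G_{\sigma_{j^*}}$, inequality~\eqref{eq:sample} and Lemma~\ref{lem:sets} give
\begin{align*}
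\frac1k\ln v_k(g)&=\tilde A_{j^*}+\frac1k\sum_{t>j^*T}\ln p(\ty_t|a_t(g))\\
&\ge\tilde A_{j^*}+(A_J-A_{j^*})-\frac1q\ \ge\ A_J-\frac{2\lambda+1}{q}.
\end{align*}
We have $\varepsilon(\ty^k)\ge v_k(g)$, and Lemma~\ref{lem:list} gives $R-I_J\le R-I_{j^*}\le\lambda/q$. Hence~\eqref{eq:lower} holds in this case too.

\smallskip
Combining~\eqref{eq:mass} with~\eqref{eq:lower}, and using $2\lambda+2\le2\lambda^2$, we find that every error implies
\begin{equation}\label{eq:error}
I_J-A_J-\bar H\ge\tilde E-(\tilde R-R)-4\lambda^2/q .
\end{equation}

Now regard the received sequence as random, and define
\[
D=-A_J-\frac\ell n\sum_b\hat H_b(Y|X)=-A_J+I_J-\frac\ell n\sum_b\hat H_b(Y).
\]
The type $Q_t$ is the average of the output types of the blocks in phase $t$. By concavity of entropy, $D\ge I_J-A_J-\bar H$. The probability of $y^n$ given the message is $e^{nA_J}$, so
\[
\mathbb E\bigl[e^{nD}\bigr]\le\sum_{y^n}\prod_be^{-\ell\hat H_b(Y|X)}.
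\]
The input of each block is determined before the block starts. For a fixed input, each joint type contributes at most one to $\sum_{y^\ell}e^{-\ell\hat H(Y|X)}$. Summing over the blocks from last to first gives
\[
\mathbb E\bigl[e^{nD}\bigr]\le(\ell+1)^{\lambda^2n/\ell}\le e^{n\lambda^2/q},
\]
where we used $\ln(q^2+1)\le q$. By~\eqref{eq:error} and the Markov inequality, the error probability of the message is at most $\exp(-n(\tilde E-(\tilde R-R)-5\lambda^2/q))$. The message was arbitrary, so Theorem~\ref{thm:lift} is proved.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:main}

We let $q$ grow slowly with $n$. To obtain at least $e^{nR}$ messages we need one more fact, proved in Appendix~\ref{app:cont}.

\begin{lem}[right continuity]\label{lem:cont}
If $0<R<C$ and $R\ne\Czf$, then $\Ef(R')\to\Ef(R)$ as $R'\downarrow R$.
\end{lem}

Put $R_q=R$ if $R=\Czf$, and $R_q=R+9\lambda^2/q$ otherwise. Let $E_q=\min\{\Ef(R_q),q\}$, so that $E_q\to\Ef(R)$. Consider only $q$ so large that $9\lambda^2/q<R$ and $R_q<C$.

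By Definition~\ref{def:rel}, there is a sequence of codes whose rates have lower limit at least $R_q$ and whose exponents have upper limit greater than $E_q-1/q$. Append fewer than $J$ idle uses to each, so that its length $k$ is a multiple of $J$. Then delete the messages with the largest error probabilities until at most $e^{kR_q}$ remain. This does not increase the average error probability. We obtain a guide with
\[
T\ge T_0,\qquad R_q-1/q\le\tilde R\le R_q,\qquad\tilde E=E_q-1/q .
\]
Fix it, and fix a rational $\gamma_q$ with $R_q-9\lambda^2/q<\gamma_q\ln2<R_q-8\lambda^2/q$.

Given $n$, let $n'$ be the largest multiple of $k\ell$ not exceeding $n$. Run the scheme on the first $n'$ uses with $\mu=\lfloor\gamma_qn'\rfloor$ bits. The rate condition of Theorem~\ref{thm:lift} holds, and $\mu\le\lambda n$ because $R_q<C$. Since $n'/n\to1$, there is an $n_q$ such that for all $n\ge n_q$,
\[
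R_q-9\lambda^2/q\le\frac{\mu\ln2}{n}\le R_q,\qquad
-\frac1n\ln\Pmax\ge E_q-15\lambda^2/q .
\]
By Lemma~\ref{lem:time} in the next section, we can enlarge $n_q$ so that for $n\ge n_q$ the running time is at most $cn$, with $c$ independent of $q$. We also require that the two automata of that lemma can be described in $\log_2n_q$ bits, and that $n_q$ increases strictly with $q$.

At length $n$, use the largest $q$ with $n_q\le n$. The table consists of $\mu$ and the two automata. For the finitely many lengths with no such $q$, use any code with enough messages. Since $q\to\infty$, the rates tend to $R$, and they are at least $R$ if $R\ne\Czf$. The lower limit of the exponents is at least $\Ef(R)$. The upper limit is at most $\Ef(R)$ by Definition~\ref{def:rel}. This proves Theorem~\ref{thm:main}.

\section{Coding Complexity}\label{sec:complexity}

Our random access machine has words of $\Theta(\log n)$ bits. Arithmetic, shifts, memory accesses, and reading or writing one symbol each cost one operation. Part (a) of the next lemma shows that for a fixed loss in rate and exponent, the running time is linear even in bit operations.

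\begin{lem}[running time]\label{lem:time}
Fix the channel, $q$ and the guide, and let $\mu\le\lambda n$. The choices left open in Section~\ref{sec:scheme} can be made so that the following hold.
\begin{enumerate}
\item[(a)] The encoder and the decoder are finite automata with finitely many pushdown stores. They do not depend on $n$ or $\mu$, which they read in unary, and they stop after $O(n)$ steps.
\item[(b)] For all sufficiently large $n$, a random access machine given these automata simulates them in at most $cn$ operations, where $c$ depends only on $\lambda$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) In this part, constants may depend on the channel, $q$ and the guide. The guide sets, types, proxies and contexts, and the guide's decision, are functions of the guide outputs. They are therefore held in the finite control.

Two decisions involve further data. The choice of $\ty_t$ depends on the support of $Q_t$ and on $\Phi_t$. For fixed $\ty^t$, the latter is a uniformly continuous function of $Q_1,\dots,Q_t$. The choice of $s_j$ depends on $A_{j-1}$, which is a fixed linear function of the joint types of the past phases. Round all these frequencies down to multiples of $1/\nu$. For each attainable combination of rounded values, support, past guide outputs and (for $s_j$) label, store the exact minimizer of~\eqref{eq:Phi}, or the nearest tilt, for one representative. The nearest tilt is within $1/(2q)$ of its target. So for a sufficiently large fixed $\nu$, the stored choice meets the tolerance in~\eqref{eq:Phi} or~\eqref{eq:tilt} for all data with the same combination. Only boundedly many rounded frequencies are needed, and each is obtained from unary counts in $O(n)$ steps.

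Each stack is kept on a pushdown store without its trailing zeros. Popping an empty store returns zero, and pushing a zero onto an empty store does nothing. Whether a stack is low, and if so which low stack it is, can then be read from the top $\beta+1$ cells. All counters, including those that mark the ends of phases, are kept in unary. There are boundedly many lists, each with at most $L+2^\beta$ entries at any time. So each block takes a bounded number of steps, except for erasing deleted stacks, which is charged to the earlier pushes.

All stores thus have height $O(n)$. The encoder makes at most $JL$ comparisons of stacks at the ends of epochs, each in $O(n)$ steps. The decoder pushes the received symbols onto a store, reads them back in reverse order, and undoes each block in a bounded number of steps. The total is $O(n)$.

(b) We use table lookup, as in the simulation of Turing machines in~\cite{hpv}. Let $w=\lceil\sqrt{\log_2n}\rceil$, and keep each store packed with $w$ symbols per word. Divide the computation into rounds of $w$ steps. A round can reach only the top $w$ symbols of each store. At the start of a round, pack these symbols, the control state and a step counter into a \emph{window}, with room for $w$ more symbols per store. A window has at most $c_1w$ bits, where $c_1$ depends on the automaton, so it fits in one word for large $n$.

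Tabulate, for each window and each symbol that might be read next, the window reached at the next input or output step or at the end of the round. This takes $n^{o(1)}$ operations. Afterwards each input or output step costs a bounded number of operations, independent of the automaton. Packing and unpacking cost at most $c_2n/w$ operations in total, where $c_2$ depends on the automaton. There are $O(n+\mu)$ input and output steps, with an absolute implied constant. For large $n$ the other two costs sum to at most $n$, which proves the claim.
\end{IEEEproof}

\smallskip
\noindent{\bf Remark 2}: If the transition probabilities and $R$ are rational, one program serves all $n$ without a supplied table. In this case $R\ne\Czf$, because $e^{\Czf}$ is rational by Shannon's formula~\cite{shannon}. As the $q$th guide, take a code of length $k=JT_0$ and rate in $[R_q-1/q,R_q]$ with the smallest average error probability for its size, found by exhaustive search. Let $e^{-k\tilde E}$ be the larger of that probability and $2^{-qk}$. Since $k\to\infty$, Theorem~\ref{thm:main} gives $\liminf_q\tilde E\ge\Ef(R')$ for every $R'\in(R,C)$. By Lemma~\ref{lem:cont}, $\liminf_q\tilde E\ge\Ef(R)$, so the argument of Section~\ref{sub:main} applies with $E_q=\tilde E+1/q$. The comparisons that must be exact involve only algebraic numbers, and the others have a tolerance. Hence the automata and thresholds $n_q$ are computable. The program carries out these constructions for successive $q$ for a total of $n$ steps, and uses the last completed one with $n_q\le n$.

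\section{Conclusion}

We have shown that, on every DMC and at every limiting rate strictly between zero and the capacity, deterministic linear-time codes attain the same error exponent as the best fixed-length feedback codes. The proof does not evaluate this exponent. It shows that any achievable exponent, whether known now or found later, is achievable in linear time.

The block lengths required by our proof are enormous, and we make no claim to outperform the scheme of~\cite{le} at practical lengths. It would be useful to have a version whose running time is polynomial in $q$. Our analysis also gives no useful control of the lower order terms, so it does not address the question about dispersion raised in~\cite{le}.

\appendices

\section{Proof of Corollary~\ref{cor:compare}}\label{app:cor}

Let $R_\infty=\lim_{\rho\to\infty}E_0(\rho)/\rho$. The function $\Esp$ is infinite below $R_\infty$. Above $R_\infty$ it is finite and convex, hence continuous. The random coding theorem~\cite[Thm.~5.6.2]{gallager} gives $\Ef(R)\ge\Er(R)>0$ for $R<C$. The sphere packing bound with feedback~\cite[Thm.~1]{nakiboglu} gives
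\begin{equation}\label{eq:sp}
\Ef(R)\le\Esp(R)\qquad\text{for }R_\infty<R<C .
\end{equation}
Since $\Er$ is finite, $R_{\mathrm{cr}}\ge R_\infty$. The first assertion follows.

Now let all $p(y|x)$ be positive, and fix an input pmf. Then $\phi(0)=\phi(1)=1$, and convexity gives $\phi(\rho)\ge1$ for $\rho\ge1$. Hence
\[
\ELE(R)\le\max_{0\le\rho\le1}\{-\rho R-\ln\phi(\rho)\}.
\]
If this maximum is zero, it is less than $\Er(R)$. Otherwise it is attained at some $\rho\in(0,1)$, and $I(X;Y)>0$. For each $y$, the H\"older inequality gives
\[
\Bigl(\sum_xp(x)p(y|x)^{1/(1+\rho)}\Bigr)^{1+\rho}\le\Bigl(\sum_xp(x)p(y|x)^{1-\rho}\Bigr)p(y)^\rho .
\]
Equality requires $p(y|x)$ to be constant on the support of $p(x)$, and this fails for some $y$. Summing over $y$ gives $-\ln\phi(\rho)<E_0(\rho)$. Therefore $\ELE(R)<\Er(R)\le\Ef(R)$.

\section{Proof of Lemma~\ref{lem:list} (Listing Time)}\label{app:list}

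Consider a block $b$ in one of the epochs $1,\dots,j^*$. Let $\delta_b$ be the length of the description put on the encoder's stack minus the number $\beta_P$ of bits removed. The input has type exactly $P$, so $\hat I_b=H(P)-\hat H_b(X|Y)$. The bounds in Remark~1 give
\begin{equation}\label{eq:delta}
-\ell\hat I_b\le\delta_b\ln2\le-\ell\hat I_b+(\lambda^2+\lambda)\ln(\ell+1)+3\ln2\le-\ell\hat I_b+2\lambda^2q .
\end{equation}
Call the block low if the encoder's stack is low at its start. In a block that is not low, the last one of the stack is not removed, so the height changes by exactly $\delta_b$. In a low block it changes by at most $\delta_b+\beta$.

Consider an epoch $j\le j^*$, which has $B=n/(J\ell)$ blocks, and the list of the label $\sigma_j$. Each block adds $2^\beta$ to the sum of the counters, and each subtraction in step 2 lowers this sum by more than $L$. So there are at most $2^\beta B/L=B/q$ subtractions.

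Follow the counter of the encoder's current stack, taking it to be zero when that stack is absent. Step 3 leaves it unchanged, because the same one-to-one map is applied to the list and to the encoder's stack. Step 1 raises it by one in low blocks and leaves it unchanged in the others. Each subtraction lowers it by at most one. This has two consequences.
\begin{enumerate}
\item[(i)] If the message is not listed at the end of epoch $j$, the epoch contains at most $B/q$ low blocks.
\item[(ii)] If the message is listed at the end of epoch $j$, the epoch contains a low block.
\end{enumerate}

By (i), epochs $1,\dots,j^*-1$ contain at most $n/(\ell q)$ low blocks. The height starts at $\mu+1$ and is never negative. So~\eqref{eq:delta} gives
\[
0\le(\mu+1)\ln2-nI_{j^*-1}+\frac n\ell\,2\lambda^2q+\frac{n}{\ell q}\,\beta .
\]
Dividing by $n$ and adding the contribution of epoch $j^*$,
\[
I_{j^*}\le R+\frac1n+\frac{2\lambda^2}q+\frac\lambda q+\frac\lambda J\le R+\frac{4\lambda^2}{q}.
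\]

If the message is listed, then by (ii) there is a first low block, and it lies in an epoch $j\le j^*$. In all earlier blocks the height changes by exactly $\delta_b$. The left side of~\eqref{eq:delta} therefore gives $\beta\ln2\ge nR-nI_{j^*}$. Since $n\ge k\ell\ge q\ell$, we have $\beta/n\le\lambda/q$, and so $I_{j^*}\ge R-\lambda/q$.

\section{Proof of Lemma~\ref{lem:out} (Guide Outputs)}\label{app:out}

The sum of $\varepsilon(\ty^k)$ over all $\ty^k$ equals $|\mathcal G|$ times the average error probability of the guide. Hence $U$ is at most $2$ at the empty sequence, and $\Phi_0\le\ln2$.

Fix $t$, and average over the possible values $y$ of $\ty_t$ with weights $Q_t(y)$. Since $U(\ty^{t-1})=\sum_yU(\ty^{t-1},y)$, the Jensen inequality gives
\[
\sum_yQ_t(y)\ln U(\ty^{t-1},y)\le\ln U(\ty^{t-1})-H(Q_t).
\]
The context $\kappa_t$ does not depend on $\ty_t$. Under the same weights, $\Delta_t-\Delta_{t-1}$ therefore has mean zero and mean squared norm $1-\|Q_t\|_2^2\le1$. So the mean of $\|\Delta_t\|_2^2$ is at most $\|\Delta_{t-1}\|_2^2+1$. The minimum over the support of $Q_t$ is at most the mean. Allowing for the tolerance, we get
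\[
\Phi_t\le\Phi_{t-1}-H(Q_t)+2k^{-1/2},
\]
and hence $\Phi_k\le-k\bar H+3\sqrt k$.

Since $\Phi_k\ge\ln U(\ty^k)\ge k(\tilde E-\tilde R)+\ln\varepsilon(\ty^k)$, and $3k^{-1/2}\le1/q$ by~\eqref{eq:T0}, this proves~\eqref{eq:mass}.

We also have $\ln U(\ty^k)\ge-k\ln|\mathcal Y|\ge-\lambda k$. Therefore
\[
\|\Delta_k\|_2^2\le\sqrt k\,(3\sqrt k+\lambda k)\le4\lambda k^{3/2}.
\]
The sum in~\eqref{eq:sample} is the inner product of $f$ and $\Delta_k$, and $\|f\|_2\le2\lambda^2q^2\sqrt{K\lambda}$. By the Cauchy--Schwarz inequality, the left side of~\eqref{eq:sample} is at most $4\lambda^3q^2\sqrt K\,k^{-1/4}$. The first condition in~\eqref{eq:T0} finishes the proof.

\section{Proof of Lemma~\ref{lem:sets} (Guide Sets)}\label{app:sets}

Put $u_j=A_j-\tilde A_j$. Let $j\le j^*$, and assume inductively that $G_{\sigma_{j-1}}$ is nonempty. Both $A_{j-1}$ and $\tilde A_{j-1}$ lie in $[-\lambda,0]$. Thus $|q^2u_{j-1}|\le\lambda q^2$, and a tilt $s=s_j$ satisfying~\eqref{eq:tilt} exists. Below, $Z_t$, $\pi_t$ and $P_t=P_{t,\sigma_j}$ refer to the label $\sigma_j$, and sums over $t$ range over the phases of epoch $j$. Define
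\[
h(P,y)=\ln\sum_xP(x)p(y|x)^s .
\]
The nonzero entries of a type $P$ are at least $1/\ell$. So whenever $h(P,y)$ is finite,
\begin{equation}\label{eq:hbound}
|h(P,y)|\le\ln\ell+\lambda|s|\le2\lambda^2q^2 .
\end{equation}
If $Q_t(y)>0$, then $y$ was produced by an input in the support of $P_t$, so $h(P_t,y)$ is finite. This applies in particular to $y=\ty_t$.

We first bound the progress of the message. Let $V$ be the joint type of a block $b$ in phase $t$. Its input marginal is $P_t$, so by the Jensen inequality,
\begin{align*}
s\sum_{x,y}V(x,y)\ln p(y|x)-\hat I_b
&=\sum_yV(y)\sum_xV(x|y)\ln\frac{P_t(x)p(y|x)^s}{V(x|y)}\\
&\le\sum_yV(y)h(P_t,y).
\end{align*}
Here all sums are over the support of $V$. Multiplying by $\ell/n$ and summing over the blocks of the epoch,
\begin{equation}\label{eq:real}
s(A_j-A_{j-1})-(I_j-I_{j-1})\le\frac1k\sum_t\sum_yQ_t(y)h(P_t,y).
\end{equation}

Next we bound the progress of the guide set. We have $k^{-1}\ln Z_{(j-1)T}=r_{j-1}+s\tilde A_{j-1}$. By~\eqref{eq:round}, successively for each phase,
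\[
\frac{Z_t}{Z_{t-1}}=\sum_x\pi_t(x)p(\ty_t|x)^s\ge e^{h(P_t,\ty_t)-\lambda/\ell}>0 .
\]
Thus $Z_{jT}>0$, and $G_{\sigma_j}$ is nonempty. The members of $G_{\sigma_{j-1}}$ have equal likelihoods at time $(j-1)T$. Their likelihoods at time $jT$ are determined by the joint types of their $T$ inputs with the $T$ guide outputs of the epoch. So there are at most $(T+1)^{\lambda^2}$ groups, and the choice of $G_{\sigma_j}$ gives
\[
r_j+s\tilde A_j\ge\frac1k\ln Z_{jT}-\frac{\lambda^2\ln(T+1)}k .
\]
Using~\eqref{eq:T0}, we obtain
\begin{equation}\label{eq:guide}
(r_j-r_{j-1})+s(\tilde A_j-\tilde A_{j-1})\ge\frac1k\sum_th(P_t,\ty_t)-\frac\lambda{\ell J}-\frac1{2qJ}.
\end{equation}

To compare the two bounds, let $f(\kappa,y)=h(P,y)$ if $\kappa$ has epoch number $j$, assigns the type $P$ to $\sigma_j$, and $h(P,y)$ is finite. Let $f(\kappa,y)=0$ otherwise. By~\eqref{eq:hbound}, inequality~\eqref{eq:sample} applies to $f$. It shows that the normalized sums over $t$ in~\eqref{eq:real} and~\eqref{eq:guide} differ by at most $1/(2qJ)$. Hence
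\begin{equation}\label{eq:step}
(r_j-r_{j-1})+(I_j-I_{j-1})\ge s_j(u_j-u_{j-1})-\frac\lambda{\ell J}-\frac1{qJ}.
\end{equation}

It remains to sum over the epochs. The increments of $A_i$ and $\tilde A_i$ both lie in $[-\lambda/J,0]$, so $|u_i-u_{i-1}|\le\lambda/J$. By~\eqref{eq:tilt} and $u_0=0$,
\begin{align*}
\sum_{i=1}^js_i(u_i-u_{i-1})&\ge q^2\sum_{i=1}^ju_{i-1}(u_i-u_{i-1})-\frac\lambda q\\
&=\frac{q^2}2\Bigl(u_j^2-\sum_{i=1}^j(u_i-u_{i-1})^2\Bigr)-\frac\lambda q
\ \ge\ \frac{q^2u_j^2}2-\frac{\lambda^2}{2q}-\frac\lambda q .
\end{align*}
Since $r_0=\tilde R$ and $I_0=0$, summing~\eqref{eq:step} gives
\[
r_j-\tilde R+I_j\ge\frac{q^2u_j^2}2-\frac{\lambda^2}{2q}-\frac\lambda q-\frac\lambda{q^2}-\frac1q
\ge\frac{q^2u_j^2}2-\frac{2\lambda^2}q .
\]
Dropping the square proves the bound on $r_j$. Using $r_j\le\tilde R$ and $I_j\le\lambda$ instead gives $q^2u_j^2/2\le\lambda+\lambda^2\le2\lambda^2$, that is, $|u_j|\le2\lambda/q$.

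\section{Proof of Lemma~\ref{lem:cont} (Right Continuity)}\label{app:cont}

Suppose first that every two inputs have a common possible output. For a nonnegative vector $w$ indexed by the messages, let
\[
\theta(w)=\sum_mw_m-\max_mw_m=\min_{m'}\sum_{m\ne m'}w_m .
\]
This function is homogeneous and nondecreasing in each coordinate. Let $w(y^n)$ be the vector of likelihoods of a code with $M$ messages. Its average error probability under maximum likelihood decoding is $M^{-1}\sum_{y^n}\theta(w(y^n))$.

Fix $y^{n-1}$. Write $w=w(y^{n-1})$, let $m_1$ be a most likely message, and let $x_m$ be the next input of message $m$. For each $y$ with $p(y|x_{m_1})>0$, monotonicity gives
\[
\theta\bigl(w(y^{n-1},y)\bigr)\ge e^{-\lambda}\sum_{m\ne m_1}w_m\mathbf 1\{p(y|x_m)>0\}.
\]
Every $m\ne m_1$ is counted for at least one such $y$. So $\sum_y\theta(w(y^{n-1},y))\ge e^{-\lambda}\theta(w)$, and deleting the last channel use multiplies the error probability by at most $e^\lambda$. Truncating codes of length $n$ to length $\lfloor\alpha n\rfloor$, with $0<\alpha<1$, therefore gives
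\[
\alpha\Ef(R/\alpha)\ge\Ef(R)-\lambda(1-\alpha).
\]
Since $\Ef$ is nonincreasing, letting $\alpha\uparrow1$ proves right continuity.

Suppose now that two inputs have disjoint output supports. In this case $\Ef$ is known explicitly (see also~\cite[Thm.~2]{zong}), and we recall why. We have $\Czf=R_\infty$ by~\cite{shannon} and~\cite[Sec.~5.8]{gallager}, so $\Ef=\infty$ on $(0,R_\infty)$. For $\rho>0$, the random coding bound for lists~\cite[Problem~5.20]{gallager} gives codes of length $n$ with $M$ messages for which a list of size $\lceil\rho\rceil$ misses the message with average probability at most $M^\rho e^{-nE_0(\rho)}$. With feedback the encoder knows the list, and it can name a position on the list without error in a bounded number of further uses. Hence $\Ef\ge\Esp$. By~\eqref{eq:sp}, $\Ef=\Esp$ on $(R_\infty,C)$, where $\Esp$ is continuous. Thus $\Ef$ is right continuous at every $R\in(0,C)$ other than $\Czf$.

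\end{document}
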